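# On the Optimization Landscape of Neural Collapse with Nonnegative Features: Spurious Minima of the MSE Loss from Dimension $\sqrt K$ to $K^2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the unconstrained feature model with $K$ balanced classes, Zhou et al. proved that the bias-free mean squared error (MSE) loss has a benign landscape for every feature dimension $d$. The features of a ReLU network, however, are nonnegative. We determine, up to constant factors, how far their theorem extends under this constraint. The landscape stays benign if $d>4K^2$ or $d<\sqrt K/2$. For every weight decay that gives a nonzero solution, it has spurious local minimizers throughout a window $\sqrt K\lesssim d\lesssim K^2$. These minimizers are built from Steiner systems. For nondegenerate minimizers and small weight decay we find the exact constants: the extreme dimensions are $(1+o(1))\sqrt{6K}$ and $(1+o(1))K^2/6$. When $d<K$, every global minimizer classifies at most $d$ classes correctly, while a spurious one can classify $d(d-1)/6$, and this order is optimal. Rescaling the loss leaves the upper threshold at order $K^2$. With a bias term, spurious local minimizers exist for every $d\ge2$.

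## 1 Introduction

Deep classifiers are trained by local search on nonconvex objectives, yet their last layers end up in a remarkably regular configuration. Papyan, Han and Donoho [2] named it *neural collapse* (NC):

- **(NC1)** All samples of a class receive the same feature.
- **(NC2)** The centered class means form a simplex equiangular tight frame (ETF).
- **(NC3)** The classifier vectors align with the class means.
- **(NC4)** Prediction reduces to finding the nearest class mean.

The usual explanation treats the last-layer features as free variables [4, 5]. In this *unconstrained feature model*, one shows that the global minimizers are collapsed and that local search has nowhere else to stop. Zhu et al. [6] did so for the cross-entropy loss when the feature dimension $d$ exceeds the number of classes $K$. Zhou et al. [1] treated the MSE loss, which is competitive in practice [3]. They proved the strict saddle property for $d>K$ with a bias term, and for *every* $d$ without one. Later work covers $d=K$ with a bias [7] and other losses [8].

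These landscape results let the features take either sign, and their proofs use feature directions of mixed sign. A feature that leaves a ReLU is nonnegative. This motivated the model with nonnegative features [10, 11] and a related two-layer model [9]. For $d\ge K$ the optimal class means in these models are orthogonal, so that balanced classes again give a simplex ETF after centering. Those works describe global minimizers. They do not say whether the benign landscape survives.

The closest landscape result is due to Zhang [12]. He showed that low-rank recovery with all factors nonnegative can have spurious local minimizers at any prescribed search rank, by designing a measurement operator or a very imbalanced target. Here only one factor is constrained, and we have no freedom to design the data: the target is the balanced one-hot label matrix.

**Contributions.** We add the constraint $H\ge0$ to the model of [1] and prove lower bounds together with matching upper bounds.

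- **A window of spurious minimizers.** The bias-free landscape is benign when $d$ is very small or very large. It has spurious local minimizers for all $d$ in a range $\sqrt K\lesssim d\lesssim K^2$, and both ends have the right order.
- **Steiner triple systems are extremal.** A nondegenerate spurious minimizer requires $d\le K(K+3)/6$. Steiner triple systems give $d=K(K-1)/6$. The same holds with $d$ and $K$ exchanged.
- **For $d<K$, only spurious minimizers can fit the labels.** A global minimizer classifies at most $d$ classes. The best local minimizers classify $\Theta(d^2)$.
- **The limits of rescaling.** For the rescaled MSE loss the upper threshold is still $\Theta(K^2)$, uniformly in the weight on the true class. With a bias term, no $d\ge2$ gives a benign landscape.

Compared with [1, 6, 7, 8], the dimension beyond which the landscape is guaranteed to be benign becomes quadratic in $K$, and the dependence on $d$ is not monotone. Our upper bounds use dimension counts in the spirit of Pataki [15]. Such counts alone do not exclude non-strict local minimizers, so we combine them with a gap estimate for critical points. Incidence structures were used by Súkeník, Mondelli and Lampert [13] for a different purpose, to beat the collapsed solution in deep models.

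## 2 The Problem Setup

There are $K\ge2$ classes with $n$ samples each, and $N=nK$. The classifier is $W\in\mathbb R^{K\times d}$. The features $h_{k,i}$ are the columns of $H\in\mathbb R^{d\times N}$, and the class means are the columns of $\overline H\in\mathbb R^{d\times K}$. The one-hot labels form $Y\in\mathbb R^{K\times N}$. Inequalities between matrices are entrywise.

### 2.1 Basic Formulation with Nonnegative Features

Our main object is
$$
\min_{W,\;H\ge0}\ \frac1{2N}\|WH-MY\|_F^2+\frac{\lambda_W}2\|W\|_F^2+\frac{\lambda_H}2\|H\|_F^2, \tag{1}
$$
where $M,\lambda_W,\lambda_H>0$. For $M=1$ and without the constraint, this is the loss in [1, Theorem 3.2]. The parameters will enter only through
$$
m:=\frac{M}{\sqrt{NK\lambda_W\lambda_H}} .
$$
We assume $m>1$ throughout, since otherwise zero is the global minimizer of (1). A large $m$ means a small weight decay or a large target $M$.

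A *critical point* is a point satisfying the Karush–Kuhn–Tucker conditions. It is *second-order critical* if the Hessian form is nonnegative on every feasible direction of zero slope. Every local minimizer is second-order critical. The landscape is *benign* if every second-order critical point is a global minimizer, which is the constrained form of the property proved in [1].

A local minimizer is *spurious* if it is not global. It is *nondegenerate* if the Hessian is positive definite on the directions that keep the zero entries of $H$ at zero.

Every critical point satisfies NC1 (Lemma A.1). At such a point, a class is *classified correctly* if its own logit is strictly the largest at its feature.

### 2.2 Rescaled MSE Loss and the Bias Term

The rescaled loss of [1, 3] puts a weight $\alpha\ge1$ on the true class. With $\Omega_\alpha=\mathbf 1\mathbf 1^\top+(\alpha-1)Y$, it reads
$$
\min_{W,\,b,\;H\ge0}\ \frac1{2N}\big\|\Omega_\alpha^{\odot1/2}\odot(WH+b\mathbf 1^\top-MY)\big\|_F^2+\frac{\lambda_W}2\|W\|_F^2+\frac{\lambda_H}2\|H\|_F^2+\frac{\lambda_b}2\|b\|^2, \tag{2}
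$$
where $\lambda_b>0$. In the *bias-free* version, $b$ is fixed at zero. Problem (1) is the bias-free case with $\alpha=1$.

## 3 Main Theoretical Results

Write $d_-=\min\{d,K\}$ and $d_+=\max\{d,K\}$.

### 3.1 Global Optimality Conditions

We start with an elementary description of the global minimizers.

**Theorem 3.1 (Global minimizers).** At every global minimizer of (1), the matrix $\overline H$ has orthogonal columns if $d\ge K$ and orthogonal rows if $d\le K$, each of squared norm $K\lambda_W(m-1)$. If $d<K$, every class mean lies on a coordinate axis, and at most $d$ classes are classified correctly. The last conclusion also holds for the bias-free problem (2), for every $\alpha\ge1$, when $d$ divides $K$.

The proof is in Appendix A. The case $d<K$ is an instance of the familiar link between semi-nonnegative factorization and clustering [14]. With signed features, by contrast, a regular $K$-gon in dimension $d=2$ is globally optimal and classifies every class.

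### 3.2 Characterization of the Global Landscape

**Theorem 3.2 (The window of spurious minimizers).** Problem (1) has the following properties.

1. If $d_+>4d_-^2$, the landscape is benign.
2. There is an absolute constant $c_0>0$ such that a spurious local minimizer exists whenever $d_+\le c_0(1-1/m)^4\,d_-^2$.
3. If $m\ge4$ and $d_-\ge40$, a spurious local minimizer exists whenever $d_-+13\le d_+\le(d_--20)^2/6$.

For nondegenerate minimizers, the constant $1/6$ is exact.

**Theorem 3.3 (The sharp constant).**

1. If (1) has a nondegenerate spurious local minimizer, then $d_+\le d_-(d_-+3)/6$.
2. Let $m\ge4$. For every value $d_-\ge9$ there is a value $d_+\ge(d_--3)(d_--4)/6$ for which such a minimizer exists, both when $(d,K)=(d_+,d_-)$ and when $(d,K)=(d_-,d_+)$.

**Theorem 3.4 (Accuracy of local minimizers).**

1. A second-order critical point of (1) classifies at most $d(d+1)/2$ classes correctly.
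2. Let $m\ge4$, $d\ge7$, $d\equiv1,3\pmod6$ and $K=d(d-1)/6$. For every $\alpha\ge1$, the bias-free problem (2) has a nondegenerate local minimizer that classifies all $K$ classes correctly.

The upper bounds are proved in Appendix B and the constructions in Appendix C. We add some comments.

- **The minimizers.** For $d\ge K$, some of the classes are the points of a Steiner system, and each block gives a feature coordinate that is active on exactly that block. The remaining classes have private coordinates. For $d<K$, classes and coordinates exchange roles.
- **Their number.** Each Steiner triple system gives its own minimizer. For $K\equiv1,3\pmod 6$ there are $K^{\Omega(K^2)}$ nonisomorphic systems [17]. For $m\ge4$ and $d=K(K-1)/6$, there are therefore that many inequivalent spurious minimizers.
- **Small feature dimension.** Zhou et al. observed that an MSE-trained ResNet with $d<K-1$ fails to fit its training set and leaves many samples on decision boundaries [1, Section 4]. In the bias-free model, nonnegativity forces misclassification at every global minimizer once $K>d$, and at every local minimizer once $K>d(d+1)/2$.
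- **The ReLU parameterization.** Our spurious minimizers remain spurious if one substitutes $H=\mathrm{ReLU}(U)$. The benign landscape statements concern the constrained problem only.

### 3.3 Does Rescaling Help?

The visualizations in [1, Section 3.3] suggest that rescaling improves the landscape near the collapsed solutions. The next theorem limits what it can do globally.

**Theorem 3.5 (Rescaled loss).** Let $m\ge4$ and $\alpha\ge1$.

1. If $K\ge7$, $K\equiv1,3\pmod6$ and $d=K(K-1)/6$, then (2) has a nondegenerate spurious local minimizer, with or without the bias.
2. If $d>141K^2$, the bias-free problem (2) has a benign landscape.

Finally, the theorem for the model with a bias [1, Theorem 3.3] has no analogue at any large dimension.

**Theorem 3.6 (Bias term).** Let $m\ge2$, $\alpha\ge1$ and $\lambda_b>0$. For every $d\ge2$, problem (2) with the bias has a spurious local minimizer at which $K-1$ classes have zero features.

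## 4 Examples

We illustrate the theorems on concrete sizes. No numerical experiments are used.

**The Fano plane.** Take $K=d=7$ and $m\ge4$. A suitable multiple of the incidence matrix of the Fano plane is the class-mean matrix of a strict local minimizer of (1). Any two class means have cosine $1/3$, whereas at the optimum they are orthogonal. By (A.1) and (C.1) below, the ratio of its loss to the optimal loss tends to $2/\sqrt3$ as $m\to\infty$.

**Common sizes.** Let $m\ge4$. Problem (1) is benign for $(K,d)=(10,512)$. It has spurious local minimizers for $(K,d)=(100,512)$, $(1000,512)$ and $(1000,2048)$.

**Many classes.** Take $d=79$, $K=1027$, $m\ge4$, any $\alpha\ge1$ and no bias. Every global minimizer has training accuracy below $8\%$, and some spurious local minimizer has accuracy $100\%$.

## 5 Conclusion

With signed features, the bias-free MSE loss is benign in every dimension. With nonnegative features, it is benign only outside a window that runs from order $\sqrt K$ to order $K^2$. Rescaling does not change the order of the upper end.

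**Open questions.** When degenerate minimizers are allowed, the constant at the ends of the window lies between $1/6$ and $4$ for $m\ge4$, and we do not know its value. For $\alpha>1$ we have not shown that the landscape is benign when $d\ll\sqrt K$. Our theorems also do not address how often training reaches these minimizers. That question is most interesting for $d<K$, where they classify better than the global ones.

# Appendices

**Notation and organization.** We write $J=\mathbf 1\mathbf 1^\top$, and $e_k$ for the standard basis vectors. Appendix A reduces the problem to the class means and proves Theorem 3.1. Appendix B proves the upper bounds. Appendix C constructs the spurious minimizers.

## A Reduction to the Class Means

Put $\beta=1-1/\alpha$. Put $\gamma=1/(K\lambda_b)$, or $\gamma=0$ in the bias-free case. Define
$$
F=\frac{\overline H}{\sqrt{K\lambda_W}},\qquad C=F^\top F,\qquad X=(I+\gamma J+C)^{-1},\qquad\varphi(y)=\frac{m^2y}{1-\beta y},
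$$
$$
G(F)=g(C):=\sum_{k=1}^K\varphi(X_{kk})+\operatorname{tr}C. \tag{A.1}
$$
We have $X_{kk}\in(0,1]$. On this interval $\varphi$ is convex and $m^2\le\varphi'\le\alpha^2m^2$. Each $X_{kk}$ is convex in $C$ and $\operatorname{tr}X$ is strictly convex, so $g$ is strictly convex.

**Lemma A.1.** At every critical point of (2), NC1 holds and $(W,b)$ is the unique minimizer given $H$. Such a point is second-order critical, a local minimizer, a nondegenerate local minimizer or a global minimizer exactly when $F$ has the same property for $G$ on $\{F\ge0\}$. In the bias-free case its logits are
$$
W\overline H=\operatorname{diag}\Big(\frac{M}{1-\beta X_{kk}}\Big)\,F^\top(I+FF^\top)^{-1}F. \tag{A.2}
$$

*Proof.* Given $(W,b)$, the loss is a sum of strictly convex quadratics in the $h_{k,i}$, and these are identical within a class. Given $H$, it is a strictly convex quadratic in $(W,b)$. This proves the first claim.

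For collapsed features, the problem for the $k$th row of $(W,b)$ is a weighted ridge regression. By the Sherman–Morrison formula its optimal value is
$$
\frac{M^2}{2K}\,e_k^\top\big(I-\beta e_ke_k^\top+\gamma J+C\big)^{-1}e_k=\frac{M^2}{2K}\,\frac{X_{kk}}{1-\beta X_{kk}},
$$
and its solution gives (A.2) when $\gamma=0$. At an arbitrary point, the loss therefore equals
$$
\tfrac12N\lambda_W\lambda_H\,G(F)+q_1+q_2 .
$$
Here $q_1$ is a positive definite quadratic form in the deviation of $(W,b)$ from the ridge solution, and $q_2$ is a positive definite quadratic form in the deviations of the features from their class means. Both have smooth coefficients.

At a collapsed point with optimal $(W,b)$, the terms $q_1,q_2$ vanish to first order. Taking class means preserves feasibility of points and of directions, and so does repeating each column $n$ times. The equivalences follow. ∎

Set $\Lambda=\operatorname{diag}(\varphi'(X_{kk}))$ and
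$$
Q:=\nabla g(C)=I-X\Lambda X .
$$
For a direction $\Delta$, put $B=F^\top\Delta+\Delta^\top F$. Expanding the inverse gives
$$
G(F+\Delta)=G(F)+2\langle FQ,\Delta\rangle+\mathcal H(\Delta)+O(\|\Delta\|_F^3),
$$
$$
\mathcal H(\Delta)=\langle Q,\Delta^\top\Delta\rangle+\operatorname{tr}(X\Lambda X\,BXB)+\tfrac12\sum_k\varphi''(X_{kk})\,(XBX)_{kk}^2. \tag{A.3}
$$
Thus $F\ge0$ is critical exactly when
$$
FQ\ge0,\qquad F\odot FQ=0. \tag{A.4}
$$

For problem (1) we have $Q=I-m^2X^2$, and $G$ depends only on the singular values of $F$. Writing $G$ also for the objective with $d$ and $K$ exchanged and the same $m$, we get
$$
G(F)=G(F^\top)+m^2(K-d). \tag{A.5}
$$
Transposition therefore preserves all the properties in Lemma A.1.

The next lemma passes from $\alpha=1$ to general $\alpha$. Let $G_\mu$ denote $G$ with $(\alpha,m)$ replaced by $(1,\mu)$.

**Lemma A.2.** Let $F_\mu\ge0$ depend continuously on $\mu\in[m,\alpha m]$, and suppose that the matrix $X$ of each $F_\mu$ has constant diagonal. Then for some $\mu$ the following hold.

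- If $F_\mu$ is a nondegenerate local minimizer of $G_\mu$, it is one of $G$.
- If $F_\mu$ is a global minimizer of $G_\mu$, every global minimizer of $G$ also minimizes $G_\mu$.

*Proof.* Let $y(\mu)$ be the diagonal entry. The continuous map $\mu\mapsto\sqrt{\varphi'(y(\mu))}$ sends $[m,\alpha m]$ to itself, so it has a fixed point $\mu$. Since $\varphi$ lies above its tangent at $y(\mu)$, the point $F_\mu$ minimizes $G-G_\mu$ over all real matrices. Both claims follow. ∎

**Proof of Theorem 3.1.** For (1), $G=\sum_j\big(m^2/(1+\sigma_j)+\sigma_j\big)$, where the $\sigma_j$ are the eigenvalues of $C$. Each term is uniquely minimized at $\sigma_j=m-1$, and at most $d_-$ eigenvalues are nonzero. The resulting lower bound is attained by a nonnegative $F$. So the global minimizers are exactly the $F\ge0$ with $F^\top F=(m-1)I$ if $d\ge K$, or with $FF^\top=(m-1)I$ if $d\le K$.

Orthogonal nonnegative rows have disjoint supports, so in the second case every column lies on an axis. Features on the same open half-axis receive the same prediction, and a zero feature gives a tie. Hence at most $d$ classes are correct.

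For general $\alpha$ and $d\mid K$, let $F_\mu$ put $K/d$ equal columns on each axis, with $F_\mu F_\mu^\top=(\mu-1)I$. By Lemma A.2, every global minimizer of $G$ again has orthogonal rows. ∎

## B Proofs of the Upper Bounds

In this appendix $\gamma=0$ and $F$ is a critical point of $G$. Put
$$
x=m-\frac1\alpha,\qquad m_*=1+x=m+\beta,\qquad\theta=\frac xm\in(0,1),\qquad E=C-xI,\qquad t=-\operatorname{tr}Q .
$$
Note that $\varphi'(1/m_*)=m_*^2$.

Call column $k$ *settled* if $Ce_k=xe_k$. In that case $Xe_k=e_k/m_*$ and $Qe_k=0$. Since $F\ge0$, a row that is nonzero in a settled column vanishes in all other columns. Let $u$ be the number of unsettled columns. If $u=0$, then $Q=0$, and $F$ is a global minimizer by convexity of $g$.

### B.1 Main Proofs

**Proof of Theorem 3.2(1).** Let $F$ be second-order critical with $u\ge1$. Lemma B.4(a) gives $t\ge\theta/7$. By Lemma B.2, $F$ has no zero row and each settled column has at most $14u+1$ nonzero entries. The same lemma bounds the number of remaining rows by $u(u+1)/2$. With $w=2K-\frac72u\in\frac12\mathbb Z$, we obtain
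$$
d\le\frac{u(u+1)}2+(K-u)(14u+1)=4K^2-w\big(w-\tfrac12\big)-\tfrac54u(u-1)\le4K^2 .
$$
So $d>4K^2$ forces $u=0$. The case $K>4d^2$ follows from (A.5). ∎

**Proof of Theorem 3.5(2).** If $u\ge1$, the same argument with Lemma B.4(b) gives
$$
d\le\frac{u(u+1)}2+(K-u)(560u+1)\le K^2+560\,u(K-u)\le141K^2. \qquad∎
$$

**Proof of Theorem 3.4(1).** By (A.5) we may apply Lemma B.2(a) to $F^\top$, whose rows are the classes. Suppose that $u$ of its $d$ columns are unsettled. At most $u(u+1)/2$ classes have nonzero features supported on these coordinates. Every other class has a zero feature or lies on one of the $d-u$ settled axes, and each axis carries at most one correct class. The total is at most $u(u+1)/2+d-u\le d(d+1)/2$. ∎

**Proof of Theorem 3.3(1).** Let $F$ be a nondegenerate spurious local minimizer, so that $u\ge1$. By (A.5), it suffices to prove $d\le K(K+3)/6$.

There are no zero rows, by Lemma B.2(b). Each settled column has exactly one nonzero entry. Otherwise, rotating two of its entries would give a direction on the support of $F$ with $B=0$ and $\mathcal H=0$.

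Let $a$ be any other row, with support $S$. By (A.4), the principal submatrix $Q_S$ satisfies $Q_Sa_S=0$. By Lemma B.1, its diagonal is negative. Hence $|S|\ge2$. Let $\mathcal V_a\subseteq\mathbb R^S$ be the span of the eigenvectors of $Q_S$ with nonpositive eigenvalues. If $|S|=2$, then $\mathcal V_a=\mathbb R^S$. If $|S|\ge3$, then $\dim\mathcal V_a\ge3$ by Lemma B.5. Let $d_2$ and $d_3$ be the numbers of rows of these two kinds.

Consider directions that perturb each such row within its space $\mathcal V_a$ and leave the other rows fixed. They satisfy $\langle Q,\Delta^\top\Delta\rangle\le0$. By (A.3) and nondegeneracy, the map $\Delta\mapsto B$ is injective on them. Its values are symmetric matrices supported on the unsettled columns, so
$$
2d_2+3d_3\le u(u+1)/2 .
$$
For a row with support $\{k,l\}$, the perturbation $a_ke_k-a_le_l$ gives a diagonal $B$. Injectivity therefore also gives $d_2\le u$. Adding the two bounds,
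$$
d=d_2+d_3+K-u\le\frac{u(u+3)}6+K-u\le\frac{K(K+3)}6. \qquad∎
$$

### B.2 Supporting Lemmas

**Lemma B.1.** If column $k$ is unsettled, then $Q_{kk}<0$.

*Proof.* Put $y=X_{kk}$. If $y=1$, then $Q_{kk}\le1-\Lambda_{kk}<0$. So let $y<1$.

By (A.4), $(CQ)_{kk}=0$. Since $CX=I-X$, this reads $Q_{kk}=1+C_{kk}-\Lambda_{kk}y$. Also $(1+C_{kk})y\ge1$ by the Cauchy–Schwarz inequality. Therefore
$$
yQ_{kk}\ge1-\Lambda_{kk}y^2=Q_{kk}+\sum_{l\ne k}\Lambda_{ll}X_{kl}^2 .
$$
Hence $Q_{kk}\le0$. Equality forces $Xe_k=ye_k$ and $\varphi'(y)y^2=1$. Then $y=1/m_*$, so column $k$ is settled. ∎

In particular, $t>0$ whenever $u\ge1$.

**Lemma B.2.** Let $F$ be second-order critical.

(a) At most $u(u+1)/2$ nonzero rows are supported on the unsettled columns.

(b) If $u\ge1$, then $F$ has no zero row, and each settled column has at most $2\theta u/t+\frac32$ nonzero entries.

*Proof.* (a) Choose one positive entry in each such row. If there were more than $u(u+1)/2$ rows, some nonzero $\Delta$ supported on the chosen entries would have $B=0$. This direction is feasible and has zero slope. By Lemma B.1, $\mathcal H(\Delta)=\sum_{i,k}Q_{kk}\Delta_{ik}^2<0$, a contradiction.

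(b) Choose an unsettled $k$ with $q:=-Q_{kk}\ge t/u$. We test the feasible directions $\Delta=e_ie_k^\top$. If row $i$ were zero, the slope would vanish and $\mathcal H(\Delta)=-q<0$.

Now let column $j$ be settled, with $D$ nonzero entries. Let $a=F_{ij}$ be the smallest of them, so that $a^2\le x/D$. The slope is $2aQ_{jk}=0$, and $B=a(e_je_k^\top+e_ke_j^\top)$. Since $Xe_j=e_j/m_*$, the matrix $XBX$ has zero diagonal, and (A.3) gives
$$
0\le\mathcal H(\Delta)=-q+a^2\Big(X_{kk}+\frac{1+q}{m_*}\Big).
$$
We have $1+q=(X\Lambda X)_{kk}\ge m^2X_{kk}^2$, so $X_{kk}\le(1+q/2)/m$. As $m_*\ge m$, it follows that $q\le\frac\theta D\big(2+\frac32q\big)$. Thus $D\le2\theta/q+\frac32$. ∎

It remains to bound $t$ from below. This is where nonnegativity helps: it prevents a critical point from having $C$ close to, but different from, $xI$.

**Lemma B.3.** Suppose $Q=P-R$, where $P\ge0$ is symmetric with zero diagonal. Suppose also that $R_{kl}\le\nu_k\nu_l$ for all $k,l$, for some vector $\nu\ge0$. Then
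$$
\langle R,C\rangle\le2\|\nu\|^2\|E\|_F .
$$

*Proof.* Let $a$ be a row of $F$, and let $p$ be an index maximizing $\nu_pa_p$. If $a_l>0$, then $(Qa)_l=0$ by (A.4), and so $(Pa)_l=(Ra)_l\le\nu_l\langle\nu,a\rangle$. Every pair of distinct indices contains an index other than $p$. Hence
$$
a^\top Pa\le2\sum_{l\ne p}a_l(Pa)_l\le2\langle\nu,a\rangle\big(\langle\nu,a\rangle-\nu_pa_p\big)\le2\sum_{k\ne l}\nu_k\nu_la_ka_l .
$$
The last step uses $\sum_l\nu_l^2a_l^2\le\nu_pa_p\langle\nu,a\rangle$. Summing over the rows gives
$$
\langle P,C\rangle\le2\sum_{k\ne l}\nu_k\nu_lE_{kl}\le2\|\nu\|^2\|E\|_F .
$$
Finally, $\langle P,C\rangle=\langle R,C\rangle$, because $\langle Q,C\rangle=0$ by (A.4). ∎

**Lemma B.4 (Gap estimate).** Let $u\ge1$.

(a) If $\alpha=1$, then $t\ge\theta/7$. Moreover, $-Q_{kl}\le\sqrt{Q_{kk}Q_{ll}}$ for all $k,l$.

(b) If $\alpha\ge1$ and $m\ge4$, then $t\ge1/280$.

*Proof.* Put $\delta=\|E\|_F/x>0$. By (A.4), the matrix $CQ=F^\top(FQ)$ is nonnegative and has zero diagonal.

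(a) Here $Q$ commutes with $C$. Take $P=CQ/x$ and $R=EQ/x$. If the eigenvalues of $C$ are $x(1+\delta_j)$, then $\sum_j\delta_j^2=\delta^2$, and the eigenvalues of $R$ are $\psi(\delta_j)$, where
$$
\psi(z)=z\Big(1-\frac1{(1+\theta z)^2}\Big)=\theta z^2\,\frac{2+\theta z}{(1+\theta z)^2}\ge0\qquad(z\ge-1).
$$
So $R$ is positive semidefinite, with $R_{kk}=-Q_{kk}$. Put $\nu_k=\sqrt{R_{kk}}$. Then $-Q_{kl}\le R_{kl}\le\nu_k\nu_l$, which is the second claim. Lemma B.3 gives
$$
x(1-\delta)\,t\le\langle R,C\rangle\le2t\,x\delta ,
$$
and hence $\delta\ge1/3$.

The function $\psi$ increases on $[0,\infty)$, and $\psi(z)\ge\frac{21}{16}\theta z^2$ for $-1\le z\le1/3$. Whether or not some $\delta_j$ exceeds $1/3$, we obtain
$$
t=\sum_j\psi(\delta_j)\ge\frac{21}{16}\cdot\frac\theta9>\frac\theta7 .
$$

(b) We bound $t$ from both sides in terms of $\delta$. Let $\sigma_j\le x(1+\delta)$ be the eigenvalues of $C$. Convexity of $g$, followed by the tangent bound for $\varphi$ at $1/m_*$, gives
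$$
xt=\langle Q,E\rangle\ge g(C)-g(xI)\ge\sum_j\frac{(\sigma_j-x)^2}{1+\sigma_j}\ge\frac{x^2\delta^2}{1+x+x\delta}.
$$
Since $x\ge3$, this yields
$$
t\ge\frac{\delta^2}{4/3+\delta}. \tag{B.1}
$$

Next let $P$ and $R$ be the symmetric parts of $CQ/x$ and $EQ/x$. Put $\rho=\|Q\|_F/\|E\|_F$ and
$$
\nu_k^2=\frac{\rho\|Ee_k\|^2+\rho^{-1}\|Qe_k\|^2}{2x}.
$$
By Cauchy–Schwarz, $R_{kl}\le\nu_k\nu_l$. Also $\|\nu\|^2=\delta\|Q\|_F$, and
$$
\langle R,C\rangle=xt+\operatorname{tr}(QE^2)/x\ge xt-x\delta^2\|Q\|_F .
$$
Lemma B.3 now gives
$$
t\le3\|Q\|_F\,\delta^2. \tag{B.2}
$$

Suppose that $\delta\le1/14$. Write $m_*X=I+E_1$ and $m_*\Lambda^{-1/2}=I+E_2$. Then $E_1=-XE$, so $\|E_1\|_F\le\delta/(1-\delta)\le1/13$. The matrix $E_2$ is $-\beta/m$ times the diagonal part of $E_1$, so $\|E_2\|_F\le1/52$. Hence $Z=X\Lambda^{1/2}$ satisfies
$$
\|Z-I\|_F=\|(E_1-E_2)(I+E_2)^{-1}\|_F\le5/51<0.1 .
$$
Since $Q=I-ZZ^\top$, we get $\|Q\|_F<0.21$. Then (B.2) gives $t<0.63\,\delta^2$, while (B.1) gives $t>0.7\,\delta^2$. This contradiction shows that $\delta>1/14$, and (B.1) yields $t\ge1/280$. ∎

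**Lemma B.5.** Let $\alpha=1$, and let $a$ be a row of $F$ whose support $S$ has at least three elements. Then $Q_S$ has at least three nonpositive eigenvalues.

*Proof.* All columns in $S$ are unsettled, so $Q_S$ has a negative diagonal. Also $Q_Sa_S=0$. If the claim fails, then $Q_S$ has exactly one negative eigenvalue, and its kernel is spanned by $a_S$. We can then write
$$
Q_{kl}=\langle p_k,p_l\rangle-z_kz_l\qquad(k,l\in S)
$$
with vectors $p_k$ and scalars $z_k$ satisfying $|z_k|>\|p_k\|$. Since $|S|\ge3$, two distinct indices have $z_kz_l>0$. For them,
$$
-Q_{kl}\ge|z_k||z_l|-\|p_k\|\|p_l\|\ge\sqrt{(z_k^2-\|p_k\|^2)(z_l^2-\|p_l\|^2)}=\sqrt{Q_{kk}Q_{ll}} .
$$
By Lemma B.4(a), both inequalities are equalities. This forces $(z_k,p_k)$ and $(z_l,p_l)$ to be proportional. So $Q_S$ has a nonzero kernel vector supported on $\{k,l\}$, which is not a multiple of $a_S$. This is a contradiction. ∎

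## C Construction of the Spurious Minimizers

A *Steiner system* $S(2,s,v)$, with $3\le s<v$, is a family of $s$-element blocks on $v$ points such that every pair of points lies in exactly one block. It has $L=v(v-1)/(s(s-1))\ge v$ blocks, and every point lies in $r=(v-1)/(s-1)\ge s$ of them. Its incidence matrix $A\in\{0,1\}^{L\times v}$ satisfies $A^\top A=(r-1)I+J$. We use two classical families.

- Triple systems ($s=3$) exist for every $v\ge7$ with $v\equiv1,3\pmod6$ [16].
- For a prime $q$ and $\ell\ge2$, the lines of the $\ell$-dimensional projective space over $\mathbb F_q$ give $s=q+1$ and $v=1+q+\dots+q^\ell$.

Take $\alpha=1$, and assume $\gamma=0$ or $m\ge4$. Put $\Pi=I-J/v$ and $\kappa=1+v/(r-1)$. For $\sigma>0$ define
$$
F_0=\sqrt{\frac\sigma{r-1}}\,A,\qquad y_0=\frac m{1+\sigma},\qquad y_1=\frac m{1+\gamma v+\kappa\sigma}.
$$
The matrix $X_0$ associated with $F_0$ satisfies $mX_0=y_0\Pi+y_1J/v$. We fix $\sigma$ by the equation
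$$
(v-s)(y_0^2-1)=s(1-y_1^2). \tag{C.1}
$$
The left side decreases in $\sigma$ and the right side increases. The left side is the larger at $\sigma=0$ and the smaller at $\sigma=m-1$. So there is a unique root $\sigma\in(0,m-1)$, and it depends continuously on $m$.

With $\varepsilon=y_0^2-1$, equation (C.1) gives
$$
0<\varepsilon<\frac s{v-s},\qquad y_0^2-y_1^2=\frac{\varepsilon v}s,\qquad Q_0:=I-m^2X_0^2=\varepsilon\Big(\frac Js-I\Big). \tag{C.2}
$$
Finally, put
$$
\theta=1-\frac1m,\qquad\omega=\frac\sigma{1+\sigma}=1-\frac{y_0}m,\qquad\rho=\frac{y_1}{y_0}.
$$
When $\gamma=0$, we have $1/\rho=1+(\kappa-1)\omega$.

Lemma C.2 shows that $F_0$ is a nondegenerate local minimizer provided that
$$
\omega\ge\frac{s(1-s/v)}{2(s-1)(s-2)}. \tag{C.3}
$$
Suppose in addition that $\gamma=0$, and that some $\tau>0$ and some integer $D\ge1$ satisfy
$$
\tau^2\le\theta(\rho+\rho^2)(1-\rho^2),\qquad\frac{Ds}{v-s}\le2\tau-\frac{\tau^2}{2\theta}. \tag{C.4}
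$$
Then Lemma C.3 gives a spurious local minimizer of (1) whenever
$$
K\ge v,\qquad L+(K-v)\le d\le L+D(K-v). \tag{C.5}
$$

### C.1 Main Proofs

By (A.5), we may assume $d\ge K$ in Theorems 3.2 and 3.3.

**The conditions for triple systems.** Let $s=3$ and $m\ge4$. Put $z=\sqrt{1-3/v}\in(\frac34,1)$. By (C.2), $y_0<1/z$, so
$$
\omega>1-\frac1{4z}\ge\frac34z^2 .
$$
The last step is equivalent to $(1-z)(3z^2+3z-1)\ge0$. Thus (C.3) holds for every $\gamma\ge0$.

Now let $\gamma=0$. We have $\omega\in(\frac12,1)$ and $\kappa-1=2v/(v-3)\in(2,\frac72]$, so $\rho\in[\frac29,\frac12]$. The function $(\rho+\rho^2)(1-\rho^2)$ increases on this interval and exceeds $\frac14$ at $\frac29$. Since $\theta\ge\frac34$, the choice $\tau=\frac25$ satisfies the first part of (C.4), and $2\tau-\tau^2/(2\theta)>\frac23$. For $v\ge9$, condition (C.4) therefore holds with
$$
D_v=\lfloor2(v-3)/9\rfloor\ge1 .
$$

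**Proof of Theorem 3.3(2).** Take the largest $v\le K$ with $v\equiv1,3\pmod6$. Then $v\ge\max\{9,K-3\}$. Apply Lemma C.3 with $d=L+K-v$. ∎

**Proof of Theorem 3.2(3).** For a triple system, the interval (C.5) starts at $a_v=K+v(v-7)/6$ and has length $(K-v)(D_v-1)$. For admissible $v\ge13$ we have $D_v-1\ge v/15$. This is checked directly for $v=13,15$, and follows from $D_v-1>2(v-3)/9-2$ for $v\ge19$.

If $13\le v\le K-20$, the length is therefore at least $4v/3>a_{v+4}-a_v$. Consecutive admissible values of $v$ differ by at most $4$. So the intervals cover every integer from $a_{13}=K+13$ to $a_{K-19}\ge(K-20)^2/6$. ∎

**Proof of Theorem 3.2(2).** By Bertrand's postulate, choose a prime $q$ such that $s=q+1$ lies in $[43/\theta,\,90/\theta]$.

Consider any system with this block size. Since $v-s\ge(s-1)^2$, we have $\varepsilon\le2/s$. Hence
$$
\theta\ge\omega\ge\theta-\varepsilon/2\ge\theta/2\ge1/s,
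$$
which implies (C.3). Since $\kappa-1\in[s-1,s+1]$, we also have $2\le1/\rho\le2s\theta$. It follows that
$$
\theta\rho(1-\rho^2)\ge\frac3{8s}\ge\frac{16}{s^2}.
$$
So (C.4) holds with $\tau=4/s\le2\theta$ and
$$
D=\lfloor4(v-s)/s^2\rfloor\ge\max\{3,\ 2v/s^2\}.
$$

We show that (C.5) can be met whenever $K\le d\le K^2/(4s^4)$. This proves the claim with $c_0=1/(4\cdot90^4)$. Note that $K\ge4s^4$.

If $d\le2K$, use the projective plane, for which $L=v<s^2$. The interval (C.5) contains $[K,3K-2v]$, and hence $d$.

If $d>2K$, use the smallest projective space with $v\ge s^2d/K$. Consecutive sizes have ratio at most $s$, so $v\le s^3d/K\le K/2$. Then
$$
L\le\frac{2v^2}{s^2}\le\frac{2s^4d^2}{K^2}\le\frac d2 ,
$$
which gives $L+K-v\le d$. Also $D(K-v)\ge(2v/s^2)(K/2)\ge d$. ∎

**Proof of Theorem 3.5(1).** Take a triple system with $v=K$. For each $\mu\ge m$, Lemma C.2 gives a nondegenerate local minimizer $F_0$ of $G_\mu$, and $X_0$ has constant diagonal. By Lemma A.2, one of these is a nondegenerate local minimizer of $G$.

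To see that it is spurious, note that $I+\gamma J+C$ has a constant diagonal $a$ and a constant off-diagonal $c>\gamma$. Every diagonal entry of its inverse equals
$$
\frac1K\Big(\frac{K-1}{a-c}+\frac1{a+(K-1)c}\Big),
$$
which is strictly increasing in $c\ge0$. Replacing $C$ by its diagonal part keeps $a$ and $\operatorname{tr}C$ and lowers $c$ to $\gamma$, so it lowers $g$. The new $C$ is attainable because $d\ge K$. ∎

**Proof of Theorem 3.4(2).** Take a triple system with $v=d$, and let $F=F_0^\top$. By Lemma C.2 and (A.5), this gives a nondegenerate local minimizer of $G_\mu$ for each $\mu\ge m$.

The matrix $(I+FF^\top)^{-1}$ is a positive definite combination of $I$ and $J$. In the inner product that it defines, the columns of $F$ are distinct vectors of equal length. Their Gram matrix $F^\top(I+FF^\top)^{-1}F=I-X$ thus has a constant diagonal that strictly exceeds every other entry. So Lemma A.2 applies, and (A.2) shows that all classes are correct. ∎

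**Proof of Theorem 3.6.** As in [12, Theorem 4], we spend all coordinates on a single component. Let $c\ge0$ minimize $g(ce_1e_1^\top)$. At $C=0$ we have $X_{11}>1-1/K\ge\frac12$, so $Q_{11}\le1-m^2X_{11}^2<0$. Hence $c>0$, and $Q_{11}=0$ at $C=ce_1e_1^\top$.

At this point $X=\operatorname{diag}(z)-\eta zz^\top$, where
$$
z=\big((1+c)^{-1},1,\dots,1\big),\qquad\eta=\frac{\gamma}{1+\gamma(z_1+K-1)} .
$$
For $l\ge2$ this gives
$$
Q_{1l}=\eta z_1\big[\Lambda_{11}X_{11}+\Lambda_{22}\big(1-(K-1)\eta\big)\big]>0 .
$$
Consequently $a^\top Qa\ge0$ for every $a\ge0$ close to $\sqrt{c/d}\,e_1$.

Let $F=\sqrt{c/d}\,\mathbf 1e_1^\top$. For $F'\ge0$ near $F$, convexity gives
$$
G(F')\ge G(F)+\langle Q,F'^\top F'\rangle\ge G(F).
$$
So $F$ is a local minimizer. By symmetry and strict convexity, $g$ is smaller at $\frac c2(e_1e_1^\top+e_2e_2^\top)$, which is attainable for $d\ge2$. ∎

### C.2 Supporting Lemmas

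For $\Delta$ supported on the support of $A$, let $\Delta^\circ$ be obtained by subtracting, within each block, the mean of the $s$ entries in that block.

**Lemma C.1.** For every such $\Delta$,
$$
\|\Pi(A^\top\Delta+\Delta^\top A)\Pi\|_F^2\ge2(s-2)\|\Delta^\circ\|_F^2 .
$$

*Proof.* Call the matrix on the left $Z$. Then $Z\mathbf 1=0$, and for some vector $\xi$,
$$
Z=A^\top\Delta+\Delta^\top A-\xi\mathbf 1^\top-\mathbf 1\xi^\top .
$$
For $k$ in block $i$, write $\Delta_{ik}=\xi_k+\zeta_i+\Gamma_{ik}$, where $\Gamma$ is supported on the blocks and has zero row sums. Put
$$
p=\Gamma^\top\mathbf 1,\qquad z=2A^\top\zeta,\qquad w=\Pi(z+p),\qquad j=s-1,\qquad\eta=\frac s{r-1}.
$$
Note that $p\perp\mathbf 1$.

For distinct $k,l$ in block $i$ we have $Z_{kl}=2\zeta_i+\Gamma_{ik}+\Gamma_{il}$. The off-diagonal entries therefore have squared norm
$$
4sj\|\zeta\|^2+2(j-1)\|\Gamma\|_F^2 ,
$$
and their row sums form the vector $jz+(j-1)p$. The diagonal of $Z$ is $2(r-1)\xi+z+2p$. So $Z\mathbf 1=0$ gives
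$$
\Pi\operatorname{diag}(Z)=-(jw-p),\qquad\Pi\xi=-\eta w/2 .
$$
Moreover, $\|w-p\|^2=4\|\Pi A^\top\zeta\|^2\le4(r-1)\|\zeta\|^2$. Together these yield
$$
\|Z\|_F^2\ge2(j-1)\|\Gamma\|_F^2+\eta j\|w-p\|^2+\|jw-p\|^2 .
$$

On the other side, $rI-A^\top A/s=(v/s)\Pi$ and $\eta v/s=j+\eta$. Hence
$$
\|\Delta^\circ\|_F^2=\|\Gamma\|_F^2+2\langle p,\xi\rangle+\frac vs\|\Pi\xi\|^2=\|\Gamma\|_F^2-\eta\langle p,w\rangle+\frac{\eta(j+\eta)}4\|w\|^2 .
$$
Subtracting and regrouping,
$$
\frac{\|Z\|_F^2-2(j-1)\|\Delta^\circ\|_F^2}\eta\ge\Big(\frac1\eta+\frac1j\Big)\|jw-p\|^2+\Big(j-\frac1j\Big)\|p\|^2-\frac{(j-1)(j+\eta)}2\|w\|^2 .
$$
Since $r\ge s$, we have $\eta\le(j+1)/j$. As $j\ge2$, the first two coefficients are at least $1$, and $(j-1)(j+\eta)\le j^2$. The right side is then nonnegative, because $\|jw-p\|^2+\|p\|^2\ge j^2\|w\|^2/2$. ∎

**Lemma C.2.** If (C.3) holds, then $F_0$ is a strict, nondegenerate local minimizer of $G$ for $(d,K)=(L,v)$.

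*Proof.* By (C.2), $AQ_0=\varepsilon(\mathbf 1\mathbf 1^\top-A)$. So the gradient vanishes on the support of $A$ and is strictly positive off it. By the second-order sufficient conditions, it is enough to show that $\mathcal H(\Delta)>0$ for every nonzero $\Delta$ on that support.

By (C.2), $\langle Q_0,\Delta^\top\Delta\rangle=-\varepsilon\|\Delta^\circ\|_F^2$. Computing in an eigenbasis of $X_0$ and applying Lemma C.1,
$$
m^2\operatorname{tr}(X_0^2BX_0B)\ge\frac{m^2}{(1+\sigma)^3}\|\Pi B\Pi\|_F^2\ge(1+\varepsilon)\,\frac{2(s-2)\omega}{r-1}\,\|\Delta^\circ\|_F^2 .
$$
Since $r-1=(v-s)/(s-1)$, condition (C.3) says that $2(s-2)\omega/(r-1)\ge s/v$. By (C.2), $s/v>\varepsilon/(1+\varepsilon)$. So $\mathcal H(\Delta)>0$ if $\Delta^\circ\ne0$.

If $\Delta^\circ=0$, then $\Delta$ is a nonzero constant on some block, so $B\ne0$. In that case $\mathcal H(\Delta)=m^2\operatorname{tr}(X_0^2BX_0B)>0$. ∎

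**Lemma C.3.** Let $\gamma=0$. If (C.3), (C.4) and (C.5) hold, then (1) has a spurious local minimizer. It is nondegenerate if $d=L+K-v$.

*Proof.* Put $x=m-1$. Choose integers $D_j\in[1,D]$, for $1\le j\le K-v$, with sum $d-L$. Let $F_1$ have $K-v$ columns with disjoint supports, where column $j$ has $D_j$ entries equal to $\sqrt{x/D_j}$. Set $F=F_0\oplus F_1$. Then
$$
X=X_0\oplus m^{-1}I,\qquad Q=Q_0\oplus0,
$$
so $F$ is critical. It is not a global minimizer, since $d\ge K$ and its columns are not orthogonal.

*Step 1: removing the flat directions.* Redistributing the mass in a column of $F_1$, on the same support and with the same norm, changes neither $C$ nor the gradient $2FQ$.

Suppose there are feasible $F^{(\ell)}\to F$ with $G(F^{(\ell)})<G(F)$. Restrict $F^{(\ell)}$ to the support of $F_1$ and normalize each column to squared norm $x$. Call the result $\widehat F_1^{(\ell)}$, and put $\widehat F^{(\ell)}=F_0\oplus\widehat F_1^{(\ell)}$. Then $\widehat F^{(\ell)}\to F$.

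Write $F^{(\ell)}-\widehat F^{(\ell)}=t_\ell\Delta^{(\ell)}$ with $t_\ell>0$ and $\|\Delta^{(\ell)}\|_F=1$. Pass to a subsequence with $\Delta^{(\ell)}\to\Delta$. Taylor expansion at $\widehat F^{(\ell)}$ gives
$$
0>2t_\ell\langle FQ,\Delta^{(\ell)}\rangle+t_\ell^2\big(\mathcal H(\Delta)+o(1)\big).
$$
The first term is nonnegative. Hence $\langle FQ,\Delta\rangle=0$ and $\mathcal H(\Delta)\le0$. In block form,
$$
\Delta=\begin{pmatrix}\Delta_0&U\\V&\Delta_1\end{pmatrix}\ne0 .
$$
Here $\Delta_0$ is supported on the support of $A$, and $U,V\ge0$. The block $\Delta_1$ is nonnegative off the support of $F_1$. On that support, each of its columns is proportional to the corresponding column of $F_1$. We show that every such $\Delta$ has $\mathcal H(\Delta)>0$, which is a contradiction.

*Step 2: splitting the Hessian.* Put $B_1=F_1^\top\Delta_1+\Delta_1^\top F_1$ and $B_{01}=F_0^\top U+V^\top F_1$. Let $\mathcal H_0$ be the form (A.3) at $F_0$. Then
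$$
\mathcal H(\Delta)=\mathcal H_0(\Delta_0)+\frac{\|B_1\|_F^2}m+\Big[\langle Q_0,V^\top V\rangle+\operatorname{tr}\big(B_{01}^\top(X_0+mX_0^2)B_{01}\big)\Big].
$$
By Lemma C.2, the first term is positive unless $\Delta_0=0$.

The second term is positive unless $\Delta_1=0$. Indeed, the off-diagonal entries of $B_1$ are positive combinations of the off-support entries of $\Delta_1$, and its diagonal entries determine the proportionality factors.

*Step 3: the cross terms.* The bracket is a sum over the columns $j$ of $F_1$. Fix $j$, and let $a_1,\dots,a_{D_j}\ge0$ be the corresponding rows of $V$. Put
$$
z=D_j^{-1/2}\sum_ia_i,\qquad h=x^{-1/2}B_{01}e_j=z+x^{-1/2}F_0^\top Ue_j,\qquad T=x(X_0+mX_0^2).
$$
Then $h\ge z\ge0$, and the contribution of $j$ is
$$
-\varepsilon\sum_i\|a_i\|^2+\frac\varepsilon s\sum_i(\mathbf 1^\top a_i)^2+h^\top Th. \tag{C.6}
$$
The matrix $T$ has eigenvalue $\theta(y_0+y_0^2)\ge2\theta$ on $\mathbf 1^\perp$, and eigenvalue $\theta(y_1+y_1^2)$ on $\mathbf 1$. Since $y_0>1$, conditions (C.4) and (C.2) give
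$$
\tau^2\le\theta(y_1+y_1^2)(y_0^2-y_1^2)=\theta(y_1+y_1^2)\,\frac{\varepsilon v}s .
$$
Therefore
$$
h^\top Th\ge2\tau\langle h,z\rangle-\tau^2z^\top T^{-1}z\ge\Big(2\tau-\frac{\tau^2}{2\theta}\Big)\|z\|^2-\frac\varepsilon s(\mathbf 1^\top z)^2 .
$$
By Cauchy–Schwarz, $(\mathbf 1^\top z)^2\le\sum_i(\mathbf 1^\top a_i)^2$. By nonnegativity, $\|z\|^2\ge D^{-1}\sum_i\|a_i\|^2$. Using (C.4) again, (C.6) is at least
$$
\Big(\frac s{v-s}-\varepsilon\Big)\sum_i\|a_i\|^2 .
$$
By (C.2), this is positive unless all the $a_i$ vanish. If they do, (C.6) equals $h^\top Th$, which is positive unless $Ue_j=0$, because $U\ge0$.

Thus $\mathcal H(\Delta)>0$, and $F$ is a local minimizer. If $d=L+K-v$, then every $D_j$ equals $1$. Every direction on the support of $F$ then has the form considered above, so $F$ is nondegenerate. ∎
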